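\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\supp}{\operatorname{supp}}

\title{Game of arrivals at feedforward networks with many customer classes: equilibrium costs are unique for two queues\\ but need not be for three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-atomic customers who choose when to arrive at a feedforward fluid queueing network that opens at time zero. Each class has a fixed route and a cost linear in waiting and departure time. Bandyopadhyay and Juneja proved that the equilibrium is unique for two tandem queues and two classes with different preferences, and suggested that uniqueness may persist for most parameters in larger networks. We find the number of queues up to which this is guaranteed. With two queues and any finite number of classes, on any mix of feedforward routes, all equilibria have the same waiting times and costs, and they form a convex set. The arrival profile itself is unique unless the preferences satisfy one of finitely many explicit equalities. The same conclusions hold with any number of queues when all classes share one hub and each visits at most one further queue, used by no other class. In contrast, we give a feedforward network with three queues and seven classes that has two equilibria with different costs throughout an open set of parameters.
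\end{abstract}

\section{Introduction}

\noindent\textbf{Motivation:} A customer of a facility with a fixed opening time can come early and wait, or come late and be served late. The concert queueing game \cite{JJS} models this trade-off, and at a single fluid queue its equilibrium gives a definite prediction of the waiting times. Facilities such as clinics have several counters and many kinds of customers, who visit different counters. It is natural to ask how far the prediction remains definite in such networks.

Bandyopadhyay and Juneja \cite{BJ} settled the case of two classes and two queues in tandem. In their heterogeneous departure system (HDS), both classes join the first queue and one continues to the second. In their heterogeneous arrival system (HAS), one class visits both queues and the other joins the second directly. Their main theorems state that each system has a unique equilibrium when the two cost preferences differ. The proofs compute the equilibrium in each of four regimes for HDS and eight for HAS. They expect the number of regimes to grow rapidly with the network, and suggest in their conclusion that uniqueness may nevertheless hold for most parameters.

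\medskip
\noindent\textbf{Problem description:} We keep the fluid dynamics, the linear costs and the solution concept of \cite{BJ}, and allow any finite number of classes on a feedforward network. We ask which networks have a unique equilibrium.

\medskip
\noindent\textbf{Brief overview of results:}
\textbf{1)} With two queues, we allow any number of classes on each of the routes $(1)$, $(2)$ and $(1,2)$ simultaneously. For all parameters, the equilibrium waiting times and costs are unique and the equilibria form a convex set. The arrival profile is unique under an explicit non-resonance condition on the preferences (Theorem~\ref{thm:two}). For the two class HDS and HAS this condition says exactly that the preferences differ, so both uniqueness theorems of \cite{BJ} are special cases. When all three routes are present, distinct preferences are not enough: a continuum of profiles can appear if one preference is the product of two others.

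\textbf{2)} Suppose that all classes share a hub, and each visits at most one private queue before or after it. Then waiting times and costs are unique for any number of queues, and the profile is unique if the preferences are distinct (Theorem~\ref{thm:hub}).

\textbf{3)} The bound of two queues in the first result cannot be raised. A feedforward network with three queues, in which one class bypasses the middle queue, has two equilibria with different costs on an open set of parameters (Theorem~\ref{thm:three}). Thus generic uniqueness fails in general feedforward networks.

Our uniqueness proofs compare two equilibria directly and do not enumerate regimes. Unlike those of \cite{BJ}, they do not give closed forms.

\medskip
\noindent\textbf{Related literature:} Strategic arrival times to a queue go back to Glazer and Hassin \cite{GH}; see \cite{HR} for a survey. Jain, Juneja and Shimkin \cite{JJS} solved the multiclass fluid game at one queue, where classes arrive in the order of their preferences. Honnappa and Jain \cite{HJ} treated parallel, tandem and other networks in which routes are not tied to classes. The closest work to ours is \cite{BJ}.

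In the morning commute model of Vickrey \cite{V}, a preferred completion time takes the place of the opening time. Lindsey \cite{L} proved existence and uniqueness for many classes at one bottleneck. Kuwahara \cite{K} analyzed two tandem bottlenecks, and Akamatsu, Wada and Hayashi \cite{AWH} studied existence and uniqueness in corridors. For heterogeneous commuters with a common destination, Sakai, Akamatsu and Satsukawa \cite{SAS1,SAS2} construct corridor equilibria from optimal tolls, under conditions on the capacities and the schedule costs. Our uniqueness theorems place no condition on service rates or masses, and need neither a common entry nor a common exit. Iryo \cite{I} found multiple equilibria in a dynamic model with route choice; in our example all routes are fixed.

Three ideas that we use come from elsewhere. The existence proof is a standard fixed point argument in the manner of \cite{BH,HFY}. The two queue proof is guided by the principle that cooperative tridiagonal differential systems do not create sign changes \cite{Sch,Sm}. The hub proof uses the integration that underlies the monotonicity of delay at a single bottleneck \cite{SG}.

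\medskip
\noindent\textbf{Outline of the paper:} Section~\ref{sec:prelim} sets up the game. Sections~\ref{sec:two}, \ref{sec:hub} and \ref{sec:three} treat two queue systems, hub systems and the three queue example, and Section~\ref{sec:conc} concludes. The theorems are derived in the main text from lemmas whose full proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fluid Model}

There are finitely many first-come-first-served queues. Queue $v$ opens at time zero and serves at rate $\mu_v>0$. Class $i\in\{1,\dots,n\}$ has mass $\Lambda_i>0$ and a fixed route, which is a non-empty sequence of queues. The network is always \emph{feedforward}: the queues can be numbered so that every route is increasing. Travel between queues takes no time.

The arrival profile of class $i$ is a continuous non-decreasing function $F_i$ with $F_i(-\infty)=0$ and $F_i(\infty)=\Lambda_i$. Here $F_i(t)$ is the mass that enters the network by time $t$. We write $\mathbf F=(F_1,\dots,F_n)$, and $\supp F_i$ for the support of the measure $dF_i$. Remark~\ref{rem:jump} explains why continuity is no restriction. We put $x^\pm=\max\{\pm x,0\}$.

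\subsection{Waiting and Departure Times}

If queue $v$ has continuous cumulative input $A_v$, a user who joins it at time $t$ leaves at the time $\tau_v(t)$ given by
\begin{equation}\label{eq:tau}
\mu_v\tau_v(t)=A_v(t)+U_v(t),\qquad U_v(t)=\sup_{r\le t}\,(\mu_v r-A_v(r))^+ .
\end{equation}
The function $U_v$ is the unused service. We use Skorokhod's lemma (see \cite[Chapter 6]{CY}) in the following form. If $f$ is continuous, $R\ge f$ is continuous and non-decreasing, and $dR$ is carried by $\{R=f\}$, then
\begin{equation}\label{eq:sk}
R(t)=\max\Big\{R(t_0),\ \max_{[t_0,t]}f\Big\}\qquad\text{for } t\ge t_0 .
\end{equation}
Two standard properties follow from \eqref{eq:tau} and \eqref{eq:sk}.
\begin{itemize}
\item[\textbf{Q1.}] The map $\tau_v$ is the only continuous function with $\tau_v(t)\ge t$ for which $\mu_v\tau_v-A_v$ is non-decreasing, vanishes on $(-\infty,0]$, and grows only on $\{t:\tau_v(t)=t\}$. It satisfies $t^+\le\tau_v(t)\le t^++A_v(\infty)/\mu_v$.
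\item[\textbf{Q2.}] The image of the measure $d\tau_v$ under $\tau_v$ is Lebesgue measure on $[0,\infty)$. The output of each class is the image of its input under $\tau_v$. Since $dA_v\le\mu_v\,d\tau_v$, the total output has rate at most $\mu_v$.
\end{itemize}
So $\mathbf F$ determines all the maps $\tau_v$, one queue after another. A class $i$ user who arrives at $t$ leaves the network at $\tau^{(i)}(t)$, the composition of these maps along her route. She waits for $\tau^{(i)}(t)-t$.

\subsection{Solution Concept}

Class $i$ has a \emph{preference} $\gamma_i\in(0,1)$. Its cost gives weight $\gamma_i$ to waiting and $1-\gamma_i$ to departure time, and so equals $C_i(t)=\tau^{(i)}(t)-\gamma_i t$.

\begin{definition}
A profile $\mathbf F$ is an \emph{equilibrium arrival profile (EAP)} if there are numbers $c_i$, the equilibrium costs, such that for every class $i$,
\begin{equation}\label{eq:eap}
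\tau^{(i)}(t)\ge c_i+\gamma_i t\quad\text{for all }t\in\mathbb R,\qquad\text{with equality on }\supp F_i .
\end{equation}
\end{definition}

Since $C_i(t)\ge\min\{\gamma_i,1-\gamma_i\}|t|$, the supports in an EAP are compact. Hence $\tau_v(t)=0$ for very negative $t$, and $\tau_v(t)=t$ for large $t$.

\begin{remark}\label{rem:jump}
In \cite{BJ,JJS} profiles may jump, with ties served in random order, and it is shown that an EAP has no jumps. The same reason applies here. A mass $m>0$ of class $i$ arriving at $t$ leaves its last queue $v$ no earlier than $\tau^{(i)}(t-)$, at rate at most $\mu_v$. Its mean departure time is at least $\tau^{(i)}(t-)+m/(2\mu_v)$, so arriving just before $t$ is strictly better.
\end{remark}

\begin{lemma}\label{lem:exist}
Every feedforward network has an EAP. If two EAPs have the same maps $\tau_v$ at all queues, then they have the same costs, and each of their convex combinations is an EAP.
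\end{lemma}

The proof (in Appendix~\ref{app:A}) caps the arrival rates, takes a fixed point, and shows that the cap does not bind.

\section{Two Queue Systems}\label{sec:two}

With two queues, the possible routes are $(1)$, $(2)$ and $(1,2)$. Let $\cA$, $\cB$ and $\cC$ be the respective sets of classes. Any of them may be empty.

By Q1, the unused service of queue $v$ satisfies \eqref{eq:eap} as if it were a class with route $(v)$, profile $U_v$, preference $1$, cost $0$ and infinite mass. We write $\cA^+$ and $\cB^+$ for $\cA$ and $\cB$ with this \emph{idle class} added.

\begin{definition}
The preferences are \emph{non-resonant} if classes with the same route have different preferences, and
\[
\gamma_k\ne\gamma_i\gamma_j\qquad\text{for all } i\in\cA^+,\ j\in\cB^+,\ k\in\cC .
\]
\end{definition}

If $\cA$ or $\cB$ is empty, as in HAS and HDS, this just says that the preferences are pairwise distinct.

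\begin{theorem}\label{thm:two}
Consider a feedforward network with two queues and any finite number of classes, with arbitrary service rates and masses.
\begin{enumerate}
\item All EAPs have the same maps $\tau_1,\tau_2$, and hence the same waiting times and costs. They form a non-empty convex set.
\item If the preferences are non-resonant, the EAP is unique.
\end{enumerate}
\end{theorem}

If $\cC$ is empty, the game splits into single queue games, which are covered by Theorem~\ref{thm:hub}. So we assume $\cC\neq\emptyset$ in this section.

\medskip
\noindent\textbf{Structural properties of EAP.} Fix an EAP. We describe it by the time $\theta\ge0$ at which users leave queue 1 and join queue 2; a similar clock, placed at the destination, is used in \cite{AWH}. Put
\[
S=\tau_2,\qquad e(\theta)=\max\{t:\tau_1(t)=\theta\}.
\]
Then $\tau_1(t)=\min\{\theta\ge0:e(\theta)\ge t\}$. For $i\in\cA^+\cup\cC$, let $m_i$ be the image of $dF_i$ under $\tau_1$. Define
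\[
X(\theta)=\sum_{i\in\cA^+}m_i[0,\theta],\qquad Y(\theta)=\sum_{i\in\cC}m_i[0,\theta],\qquad Z=\sum_{j\in\cB^+}F_j ,
\]
with $X=Y=0$ at negative times. By \eqref{eq:tau} and Q2,
\begin{equation}\label{eq:bal}
X(\theta)+Y(\theta)=\mu_1\theta^+,\qquad Y+Z=\mu_2S,\qquad X,Y,Z\text{ are non-decreasing.}
\end{equation}

Let $p_i(\theta)$ be the arrival time at which a class $i$ user who leaves queue 1 at $\theta$ would pay exactly $c_i$:
\[
p_i(\theta)=\frac{\theta-c_i}{\gamma_i}\quad(i\in\cA^+),\qquad p_i(\theta)=\frac{S(\theta)-c_i}{\gamma_i}\quad(i\in\cC).
\]
Each route is summarized by an envelope, and the routes interact through two gaps:
\[
h_A=\min_{i\in\cA^+}p_i,\quad h_C=\min_{i\in\cC}p_i,\quad g(\theta)=\max_{j\in\cB^+}(c_j+\gamma_j\theta),\qquad D=h_A-h_C,\quad \sigma=S-g .
\]
Let $\gamma_A(\theta)$, $\gamma_C(\theta)$ and $\gamma_B(\theta)$ be the largest preference among the classes that attain $h_A(\theta)$, $h_C(\theta)$ and $g(\theta)$, respectively. Since $S$ is non-decreasing, these are non-decreasing step functions. The functions $g$ and $\gamma_B$ are defined on all of $\mathbb R$.

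\begin{lemma}[Rates of arrival]\label{lem:rates}
Every EAP has the following properties.
\begin{enumerate}
\item $e=\min\{h_A,h_C\}$. For $i\in\cA^+\cup\cC$, the measure $m_i$ is carried by $\{p_i=e\}$, and $dF_i$ is its image under $e$. On $(0,\infty)$,
\begin{equation}\label{eq:Y}
Y'=\mu_1\ \text{ where }D>0,\qquad Y'=0\ \text{ where }D<0 .
\end{equation}
\item For $j\in\cB^+$, the measure $dF_j$ is carried by $\{t:c_j+\gamma_jt=g(t)=S(t)\}$. We have $S=g^+$ on $(-\infty,0]$, and
\begin{equation}\label{eq:Z}
\sigma\ge0,\qquad\sigma(0)=0,\qquad Z'=0\ \text{ where }\sigma>0 .
\end{equation}
\end{enumerate}
\end{lemma}

Within each route, the ordering found in \cite{JJS} for one queue survives. Let $M_A(\gamma)$, $M_B(\gamma)$ and $M_C(\gamma)$ be the total mass with preference at most $\gamma$ in $\cA^+$, $\cB^+$ and $\cC$.

\begin{lemma}[Order of arrival]\label{lem:order}
Within each of $X$, $Y$ and $Z$, the classes pass in increasing order of preference. At every $\theta\ge0$, and for $Z$ at every real $\theta$,
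\begin{equation}\label{eq:order}
\begin{gathered}
M_A(\gamma_A-)\le X\le M_A(\gamma_A),\qquad M_C(\gamma_C-)\le Y\le M_C(\gamma_C),\\
M_B(\gamma_B-)\le Z\le M_B(\gamma_B).
\end{gathered}
\end{equation}
\end{lemma}

We call a function \emph{piecewise linear} if it is continuous and has finitely many linear parts.

\begin{lemma}[Finitely many phases]\label{lem:pl}
The functions $S$, $D$ and $\sigma$ are piecewise linear on $[0,\infty)$, and apart from finitely many points,
\begin{equation}\label{eq:der}
D'=\frac1{\gamma_A}-\frac{S'}{\gamma_C},\qquad \sigma'=S'-\gamma_B .
\end{equation}
The functions $X,Y,Z$ are piecewise linear except possibly on finitely many bounded intervals, inside which $\gamma_C=\gamma_A\gamma_B$. Replacing them on these intervals by their linear interpolants preserves \eqref{eq:bal}--\eqref{eq:der}.
\end{lemma}

\noindent\textbf{Comparison of two EAPs.} However many classes there are, the difference of two EAPs is controlled by four functions. The next lemma is the core of the proof.

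\begin{lemma}[Comparison]\label{lem:comp}
Let $u_1,u_2,u_3,u_4$ be piecewise linear on $[0,\infty)$, let $s=(u_1-u_4)/\mu_2$, and let $\kappa$ be a positive non-increasing function with finitely many values. Suppose that apart from finitely many points,
\[
\textup{(a)}\ u_2u_1'\ge0,\qquad \textup{(b)}\ u_1(u_2'+\kappa s')\ge0,\qquad \textup{(c)}\ u_4(u_3'-s')\ge0,\qquad \textup{(d)}\ u_3u_4'\ge0 .
\]
Suppose also that $u_1(0)=u_3(0)=0$, and that $u_1=u_4=0$ at all large times. Then $s\equiv0$, and $u_2=u_3=0$ wherever $u_1\ne0$.
\end{lemma}

\noindent\textbf{Intuition behind the comparison:} By (a)--(d), each term of the sequence $u_1,u_2,u_3,u_4$ is pushed towards the signs of its neighbours. For smooth systems of this kind, the number of sign changes in the sequence cannot increase \cite{Sch,Sm}. At time zero there is at most one sign change, and this turns out to be too few to bring a non-zero $s$ back to zero for good. The theorems of \cite{Sch,Sm} do not apply, because we have only inequalities and the $u_k$ may vanish on intervals. Appendix~\ref{app:B} gives a direct proof, together with the proofs of Lemmas~\ref{lem:rates}--\ref{lem:pl}.

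Given finitely many piecewise linear functions and step functions, we can cut $[0,\infty)$ at finitely many points so that on each remaining open interval every function is linear and is positive, negative or identically zero. We call these intervals \emph{pieces}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:two}}]
Take two EAPs and mark the second by tildes. In both, make the replacement of Lemma~\ref{lem:pl}. It leaves $S$ and $e$ unchanged, and it changes nothing if the preferences are non-resonant. Put
\[
u_1=Y-\tilde Y,\qquad u_2=D-\tilde D,\qquad u_3=\sigma-\tilde\sigma,\qquad u_4=\tilde Z-Z,\qquad\kappa=1/\gamma_C .
\]
By \eqref{eq:bal}, $s=S-\tilde S$.

\textbf{Checking the hypotheses of Lemma~\ref{lem:comp}.} We have $u_1(0)=u_3(0)=0$. At large times $Y=\tilde Y$ and $S=\tilde S$, so $u_1=u_4=0$.

If $u_2>0$, then $D>0$ or $\tilde D<0$. Since $Y',\tilde Y'\in[0,\mu_1]$, \eqref{eq:Y} gives $u_1'\ge0$. If $u_3>0$, then $\sigma>0$, and \eqref{eq:Z} gives $u_4'\ge0$. The opposite signs are symmetric, so (a) and (d) hold. Next, \eqref{eq:der} gives
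\begin{equation}\label{eq:id}
u_2'+\kappa s'=\Big(\frac1{\gamma_A}-\frac1{\tilde\gamma_A}\Big)+\tilde S'\Big(\frac1{\tilde\gamma_C}-\frac1{\gamma_C}\Big),\qquad u_3'-s'=\tilde\gamma_B-\gamma_B .
\end{equation}
If $u_1>0$, then $Y>\tilde Y$ and $X<\tilde X$. By \eqref{eq:order}, $\gamma_C\ge\tilde\gamma_C$ and $\gamma_A\le\tilde\gamma_A$, so both terms on the right of the first identity are non-negative. If $u_1<0$, both are non-positive. In the same way $u_4(\tilde\gamma_B-\gamma_B)\ge0$. This proves (b) and (c).

\textbf{Queue 2.} Lemma~\ref{lem:comp} gives $S=\tilde S$ on $[0,\infty)$, and so $Z(0)=\tilde Z(0)$. Before time zero, $Z=\mu_2g^+$. Where it is positive, $Z$ therefore increases at rate $\mu_2\gamma_B$. By \eqref{eq:order}, this rate is a function of the value of $Z$ alone, apart from finitely many values. Hence $Z(0)$ determines $Z$ on $(-\infty,0]$, and $\tau_2=\tilde\tau_2$ on $\mathbb R$.

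\textbf{Queue 1.} On a piece, $e'=1/\gamma_A$ if $D\le0$, and $e'=S'/\gamma_C$ if $D\ge0$. We show that $e'=\tilde e'$ on every piece.
\begin{itemize}
\item If $u_1\ne0$, then $D=\tilde D$ by Lemma~\ref{lem:comp}. The two terms on the right of the first identity in \eqref{eq:id} have the same sign and sum to zero. So $\gamma_A=\tilde\gamma_A$ and $S'/\gamma_C=S'/\tilde\gamma_C$.
\item If $u_1=0$ and $Y'>0$, then $D,\tilde D\ge0$ by \eqref{eq:Y}. As $Y=\tilde Y$ is strictly increasing, \eqref{eq:order} gives $\gamma_C=\tilde\gamma_C$.
\item If $u_1=0$ and $Y'=0$, then $D,\tilde D\le0$. As $X=\tilde X$ is strictly increasing, $\gamma_A=\tilde\gamma_A$.
\end{itemize}
Both $e$ and $\tilde e$ are piecewise linear and equal $\theta$ at large times. So $e=\tilde e$ and $\tau_1=\tilde\tau_1$. With Lemma~\ref{lem:exist}, this proves the first statement.

\textbf{Non-resonant preferences.} We know that $u_1=u_4$. If $u_1\not\equiv0$, there is a piece on which $u_1\neq0$ and $u_1'=u_4'\ne0$. There $D=\tilde D$ and $\sigma=\tilde\sigma$ by Lemma~\ref{lem:comp}, so \eqref{eq:Y} and \eqref{eq:Z} force $D=\sigma=0$. Then \eqref{eq:der} gives $\gamma_C/\gamma_A=S'=\gamma_B$, which is excluded.

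Hence $X$, $Y$ and $Z$ are the same in both EAPs. Preferences within a route are distinct, so Lemma~\ref{lem:order} splits these totals into classes in only one way. This determines $F_j$ for $j\in\cB$, and $m_i$ for $i\in\cA\cup\cC$. Finally, $dF_i$ is the image of $m_i$ under $e$.
\end{proof}

\begin{remark}[Distinct preferences are not enough]
Let $\mu_1=\mu_2=1$. Let classes $1,2,3$ have routes $(1)$, $(2)$, $(1,2)$, preferences $\frac12,\frac23,\frac13$, and mass $\frac12$ each. Take any Lipschitz $Y$ with $0\le Y'\le\frac23$ that equals $0$ on $(-\infty,0]$ and $\frac12$ on $[1,\infty)$. Put
\begin{gather*}
\tau_1(t)=\max\{0,\tfrac{t+1}2,t\},\qquad\tau_2(t)=\max\{0,\tfrac{2t+1}3,t\},\\
F_3=Y\circ\tau_1,\qquad F_1=\min\{\tau_1,1\}-F_3,\qquad F_2=\min\{\tau_2,1\}-Y .
\end{gather*}
By Q1, these profiles produce these maps. The costs of classes 1 and 3 are minimal on $[-1,1]$, and that of class 2 on $[-\frac12,1]$. So every such $Y$ gives an EAP.
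\end{remark}

\section{Hub Systems}\label{sec:hub}

A \emph{hub system} has a distinguished queue $0$. The route of each class $i$ is $(0)$, $(q_i,0)$ or $(0,q_i)$, where queue $q_i$ is used by no other class. The two class HDS and HAS are hub systems, with the first and the second queue as the hub, respectively.

\begin{theorem}\label{thm:hub}
In a hub system with any finite number of classes and queues, all EAPs have the same maps $\tau_v$ and the same costs, and they form a non-empty convex set. If the preferences are pairwise distinct, the EAP is unique.
\end{theorem}

\noindent\textbf{Structural properties of EAP.} Let $S=\tau_0$ and $g_i(t)=c_i+\gamma_it$, and let $X_i$ be the cumulative input of class $i$ to the hub. Add the idle class $i=0$, with $X_0=U_0$, $c_0=0$ and $\gamma_0=1$. Then $\mu_0S=\sum_{i=0}^nX_i$. The next lemma, proved in Appendix~\ref{app:C}, says that a private queue only caps the rate at which its class reaches the hub. Define
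\[
r_i(t)=\begin{cases}\mu_0&\text{for route }(0)\text{ and for }i=0,\\ \mu_{q_i}\mathbf 1\{t\ge0\}&\text{for route }(q_i,0),\\ \mu_{q_i}\gamma_i&\text{for route }(0,q_i).\end{cases}
\]

\begin{lemma}[Rates of arrival]\label{lem:hub}
In every EAP, each $X_i$ is Lipschitz, and almost everywhere
\[
0\le X_i'\le r_i,\qquad X_i'=r_i\ \text{ where }S<g_i,\qquad X_i'=0\ \text{ where }S>g_i .
\]
Moreover, $S$ and $c_i$ determine $\tau_{q_i}$, and together with $X_i$ they determine $F_i$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hub}}]
For two EAPs put $s=S-\tilde S$, $\phi_i=X_i-\tilde X_i$ and $\delta_i=c_i-\tilde c_i$. The functions $s$ and $\phi_i$ are Lipschitz with compact support. By Lemma~\ref{lem:hub}, $(\delta_i-s)\phi_i'\ge0$ almost everywhere. On the other hand,
\[
\sum_{i=0}^n\int(\delta_i-s)\phi_i'=\sum_{i=0}^n\delta_i\int\phi_i'-\mu_0\int ss'=0 .
\]
Hence $(\delta_i-s)\phi_i'=0$ almost everywhere for each $i$. So $s'=0$ almost everywhere on the set where $s\notin\{\delta_0,\dots,\delta_n\}$. A Lipschitz function also has zero derivative almost everywhere on each level set. Thus $s\equiv0$.

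Suppose $\delta_i\ne0$. Then $X_i=\tilde X_i$. Let $b$ be the last point of $\supp X_i$. By Lemma~\ref{lem:hub}, $S(b)\le g_i(b)$. Also $S\ge g_i$ after $b$, since $r_i>0$ there. So $c_i=S(b)-\gamma_ib$, and the same formula gives $\tilde c_i$, a contradiction. Hence the costs agree, and so do all the maps $\tau_v$. Lemma~\ref{lem:exist} gives the first statement.

If the preferences are distinct, the lines $g_0,\dots,g_n$ have distinct slopes. At almost every $t$, at most one index then has $g_i(t)=S(t)$, and every other index has $\phi_i'(t)=0$. Since $\sum_i\phi_i=0$, all the $\phi_i$ vanish. By Lemma~\ref{lem:hub}, the profiles agree.
\end{proof}

\section{A Three Queue System with Multiple Equilibria}\label{sec:three}

Consider three queues with $(\mu_1,\mu_2,\mu_3)=(1,5,60)$ and the following classes.
\begin{center}
\begin{tabular}{lccccccc}
\toprule
Class $i$&1&2&3&4&5&6&7\\
\midrule
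Route&$(1,2,3)$&$(1,2,3)$&$(1,3)$&$(2)$&$(2)$&$(3)$&$(3)$\\
$\gamma_i$&$1/55$&$1/2$&$5/6$&$1/8$&$1/4$&$1/200$&$1/10$\\
$\Lambda_i$&350&530&2963&3850&270&56520&160\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:three}
This network has two EAPs in which class 3 has different costs. The same is true for all service rates, masses and preferences in an open neighbourhood of the given values.
\end{theorem}

\noindent\textbf{Specification of the EAPs.} We build a candidate for each $z\in[0,2]$. Put
\[
\theta_0=z,\qquad\theta_1=z+350,\qquad\theta_2=z+880,\qquad\theta_3=z+3843 .
\]
Class $i\in\{1,2,3\}$ is to leave queue 1 at rate $1$ during $[\theta_{i-1},\theta_i]$. With $\lambda=9/275$, define
\begin{align}
\tau_2(t)&=\max\Big\{0,\ 770+\frac{t-z}8,\ 770+\frac{t-z}5,\ 750+\frac t4,\ t\Big\},\label{eq:t2}\\
\tau_3(t)&=\max\Big\{0,\ 942+\frac{t-770}{200},\ 942+\frac{t-770}{12},\ 864-\lambda z+\frac t{10},\ t\Big\}.\label{eq:t3}
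\end{align}

\begin{lemma}\label{lem:down}
Given this output of queue 1, classes $4,\dots,7$ have profiles with the prescribed masses for which queues 2 and 3 have the maps \eqref{eq:t2} and \eqref{eq:t3}, and these four classes satisfy \eqref{eq:eap}.
\end{lemma}

It remains to choose the arrival times at queue 1. Let $S=\tau_3\circ\tau_2$. As in Section~\ref{sec:two}, put
\[
p_1=55(S-c_1),\qquad p_2=2(S-c_2),\qquad p_3=\tfrac65(\tau_3-c_3).
\]
Fix $c_3$, $c_2$ and $c_1$ in turn by
\begin{equation}\label{eq:match}
p_3(\theta_3)=\theta_3,\qquad p_2(\theta_2)=p_3(\theta_2),\qquad p_1(\theta_1)=p_2(\theta_1).
\end{equation}
The class $i$ user who is to leave queue 1 at $\theta\in[\theta_{i-1},\theta_i]$ arrives at $p_i(\theta)$. The very first user must then wait for $w(z)=\theta_0-p_1(\theta_0)$ at queue 1. She can have a positive wait only if she is waiting for the queue to open.

\begin{lemma}\label{lem:up}
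The candidate is an EAP if $w(z)=0$, and also if $z=0$ and $w(0)\ge0$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:D}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:three}}]
From \eqref{eq:t2} and \eqref{eq:t3},
\begin{gather*}
S(\theta_0)=942,\qquad S(\theta_1)=948-\lambda z,\qquad S(\theta_2)=970+\tfrac z4,\\
\tau_3(\theta_2)=952+\tfrac z{10}-\lambda z,\qquad\tau_3(\theta_3)=\theta_3 .
\end{gather*}
Adding the increments of $p_i$ over $[\theta_{i-1},\theta_i]$ and using \eqref{eq:match}, we get
\begin{align*}
w(z)&=55(6-\lambda z)+2\Big(22+\frac z4+\lambda z\Big)+\frac65\Big(2891+\frac{9z}{10}+\lambda z\Big)-3843\\
&=\frac15-\frac{317}{2750}\,z .
\end{align*}
So $w(0)>0>w(2)$. By Lemma~\ref{lem:up}, both $z=0$ and $z=550/317$ give EAPs. The cost of class 3 is $c_3=(3843+z)/6$, which differs between them.

Appendix~\ref{app:robust} gives the construction for nearby parameters. There the two lemmas still hold, and $w$ is jointly continuous in $z$ and the parameters. So $w(0)>0>w(2)$ persists, and we get EAPs at $z=0$ and at a root of $w$ in $(0,2)$. Their costs $c_3=(1-\gamma_3)\theta_3$ differ.
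\end{proof}

\begin{remark}
Because class 3 bypasses queue 2, two streams from queue 1 are entering queue 3 when it empties. Delaying the output of queue 1 by $z$ therefore removes about $2z$ of work from the busy period of queue 3. The last class 1 user then departs $\lambda z$ earlier, while the first gains nothing. Since class 1 hardly minds waiting, a large change $55\lambda z$ in their relative waits is needed to keep them indifferent. This term makes $w$ decreasing.
\end{remark}

\section{Conclusion}\label{sec:conc}

In feedforward networks with two queues, the multiplicity of regimes found in \cite{BJ} is no obstacle to uniqueness. Equilibrium costs are unique for any finite number of classes, and so is the profile when preferences are non-resonant. Hub systems behave in the same way at any size. With three queues, even the costs can fail to be unique on an open set of parameters.

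Several questions remain. Our example uses a route that skips a queue, and we do not know whether three tandem queues without such a route always have unique costs. We have not treated long tandem lines with a common entry or exit, or routes that visit two queues in opposite orders. We also leave open how efficiently the two queue equilibrium can be computed when there are many classes.

\appendix
\section*{Appendix}

\section{Proof of the Lemma in Section~\ref{sec:prelim}}\label{app:A}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:exist}}]
\textbf{A capped game.} Let $\Lambda=\sum_i\Lambda_i$, $K=\max_v\mu_v$, $W=\Lambda\sum_v1/\mu_v$ and $L=1+\Lambda/K$. Choose $H>L$ with $\min\{\gamma_i,1-\gamma_i\}H>L+W$ for all $i$. Let $\mathcal K$ be the set of profiles in which each $F_i$ is $K$-Lipschitz and supported in $[-H,H]$. It is non-empty, convex, and compact in the uniform norm.

The costs depend continuously on the profile. Indeed, let a sequence in $\mathcal K$ converge, and suppose that the maps of the queues numbered below $v$ converge uniformly. The input measures of queue $v$ are sums of images of the $dF_i$ under compositions of these maps, so they converge weakly. Their limit has no atoms by Q2, so the cumulative inputs converge uniformly. By \eqref{eq:tau}, so do the maps $\tau_v$. Induction gives uniform convergence of each $C_i$ on $[-H,H]$.

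To $\mathbf F\in\mathcal K$, with cost functions $C_i$, assign the set of $\mathbf G\in\mathcal K$ that minimize $\sum_i\int C_i\,dG_i$. This correspondence has non-empty convex values and a closed graph. Every such correspondence on a non-empty compact convex subset of a Banach space has a fixed point \cite{G}. Let $\mathbf F$ be one. A minimizer fills the cheapest times first. So there are numbers $c_i$ such that, almost everywhere in $[-H,H]$, we have $F_i'=K$ where $C_i<c_i$, and $F_i'=0$ where $C_i>c_i$.

\textbf{Removing the cap.} Since $KL>\Lambda_i$, we have $c_i\le\max_{[0,L]}C_i\le L+W$. Hence $C_i(t)>c_i$ for $|t|\ge H$. Suppose that the open set $\{C_i<c_i\}$ has a component $(a,b)$. Then $C_i(a)=C_i(b)=c_i$. A mass $K(b-a)$ thus leaves the last queue of the route within a time $\tau^{(i)}(b)-\tau^{(i)}(a)=\gamma_i(b-a)<b-a$. This contradicts Q2. So $C_i\ge c_i$ everywhere, with equality on $\supp F_i$ by continuity.

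\textbf{Convexity.} Two EAPs with the same maps have the same functions $C_i$, and so the same costs. Take a convex combination of them, and suppose that it has these same maps at the queues numbered below $v$. Its input $A_v$ is then the convex combination of the two inputs, and $\mu_v\tau_v-A_v$ is the convex combination of the two unused services. By Q1, its map at $v$ is again $\tau_v$. By induction, it has the same cost functions. Its supports lie in the unions of the two supports, so it is an EAP.
\end{proof}

\section{Proofs of Lemmas in Section~\ref{sec:two}}\label{app:B}

\subsection{Structural properties}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rates}}]
\textbf{(1)} Let $i\in\cA^+\cup\cC$. Inequality \eqref{eq:eap} at $t=e(\theta)$ gives $e(\theta)\le p_i(\theta)$. If $t\in\supp F_i$ and $\theta=\tau_1(t)$, equality in \eqref{eq:eap} gives $p_i(\theta)=t\le e(\theta)$, so $p_i(\theta)=e(\theta)=t$. Thus $p_i=e$ on the closed set $\tau_1(\supp F_i)$, which carries $m_i$, and $e$ maps $m_i$ back to $dF_i$.

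The measures $m_i$ add up to $\mu_1$ times Lebesgue measure. So these finitely many closed sets cover $[0,\infty)$, and $e=\min_ip_i=\min\{h_A,h_C\}$. Where $D>0$, no class of $\cA^+$ attains this minimum, so $X$ is locally constant. Where $D<0$, the same holds for $\cC$ and $Y$. This gives \eqref{eq:Y}.

\textbf{(2)} Condition \eqref{eq:eap} for $\cB^+$ says that $S\ge g$, and that $c_j+\gamma_jt=S(t)$ on $\supp F_j$. This gives the first claim, and shows that $dZ$ is carried by $\{\sigma=0\}$.

On $(-\infty,0]$ we have $\mu_2S=Z$. Let $t\le0$ with $S(t)>0$, and let $r$ be the last point of $\supp Z$ in $(-\infty,t]$. Then $S(t)=S(r)=g(r)\le g(t)$. So $S=g^+$ on $(-\infty,0]$. The idle class gives $g(0)\ge0$, and hence $\sigma(0)=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:order}}]
Fix $\theta$, and let $k\in\cC$ attain $h_C(\theta)$ with $\gamma_k=\gamma_C(\theta)$. For $i\in\cC$, the difference $p_i-p_k$ is a linear function of $S$ with slope $1/\gamma_i-1/\gamma_k$.

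If $\gamma_i>\gamma_k$, the difference is positive at $\theta$ by the choice of $k$, and hence at all earlier times. By Lemma~\ref{lem:rates}, $m_i[0,\theta]=0$.

If $\gamma_i<\gamma_k$, the difference is non-negative at $\theta$, and positive wherever $S>S(\theta)$. On the interval where $S=S(\theta)$, the function $Y$ is constant by \eqref{eq:bal}. So $m_i[0,\theta]=\Lambda_i$.

This proves the claims for $Y$. For $X$ and $Z$ the same argument applies to the lines $p_i$ and $c_j+\gamma_j\theta$, whose differences are linear in $\theta$ itself.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pl}}]
Cut $[0,\infty)$ at the jumps of $\gamma_A$, $\gamma_B$ and $\gamma_C$. Between cuts, $g$ is linear with slope $\gamma_B$, and $G=S+\gamma_CD$ is linear with slope $\gamma_C/\gamma_A$. Cut again where $G$ crosses $g$. On each resulting open interval $I$ we have $G<g$, $G>g$ or $G\equiv g$. Note that $D$ has the sign of $G-S$.

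Suppose that $Y'$ equals a constant $y$ on a subinterval of $I$ with left end $a$. Applying \eqref{eq:sk} with $R=Z$ and $f=\mu_2g-Y$ gives, on that subinterval,
\begin{equation}\label{eq:Smax}
S(\theta)=\max\{S(a)+y(\theta-a)/\mu_2,\ g(\theta)\}.
\end{equation}
So $S$, and with it $X$ and $Z$, is piecewise linear wherever $Y$ is.

\textbf{Case $G<g$.} Here $S>G$, so $Y'=0$ on $I$.

\textbf{Case $G>g$.} On a component of $\{S>G\}\cap I$, both $Y$ and $Z$ are constant, so $S-G$ is decreasing. Such a component must begin at the left end of $I$.

On a component of $\{S<G\}\cap I$, formula \eqref{eq:Smax} holds with $y=\mu_1$. Suppose that the component begins at a point $a\in I$. The first line in \eqref{eq:Smax} meets $G$ at $a$ and is below $G$ just afterwards, so it stays below $G$. As $g<G$, the component extends to the right end of $I$.

So every component of $\{S\ne G\}\cap I$ reaches an end of $I$, and $\{S=G\}\cap I$ is an interval, possibly a point or empty. On it $\sigma>0$, so $Y'=\mu_2G'$. Thus $Y$ has at most three linear parts in $I$.

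\textbf{Case $G\equiv g$.} Here $\gamma_C=\gamma_A\gamma_B$. The interval $I$ is bounded, because $\gamma_A=\gamma_B=1>\gamma_C$ at large times. As above, $S>G$ can hold only on an initial part of $I$, where $Y$ and $Z$ are constant. On the rest of $I$ we have $S=G=g$, so $S$ is linear and $D=\sigma=0$. These remainders are the exceptional intervals.

In all cases $S$ is piecewise linear. The definitions of $D$ and $\sigma$ now show that they are piecewise linear and satisfy \eqref{eq:der}.

Finally, interpolate $X,Y,Z$ linearly over an exceptional interval. This preserves \eqref{eq:bal}, since $S$ is linear there. Conditions \eqref{eq:Y} and \eqref{eq:Z} do not restrict the rates there, since $D=\sigma=0$. The bounds in \eqref{eq:order} are constant inside the interval, and the interpolants take the same values as the original monotone functions, so \eqref{eq:order} is preserved too. Equation \eqref{eq:der} is unaffected.
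\end{proof}

\subsection{Proof of Lemma~\ref{lem:comp}}

The hypotheses are unchanged when $u=(u_1,\dots,u_4)$ is replaced by $-u$, so each step below also applies to $-u$. Derivatives are taken on pieces, and we use $\mu_2s'=u_1'-u_4'$ throughout.

\medskip
\noindent\textbf{Step 1: the sign pattern $(+,-,+,-)$ never occurs.} Take a maximal open interval on which it holds. By (a) and (d), $u_1'\le0\le u_4'$, so $s'\le0$. By (b) and (c), $u_2'\ge-\kappa s'\ge0$ and $u_3'\le s'\le0$. Each $|u_k|$ is therefore non-increasing, and the pattern also holds at the left end of the interval. This contradicts maximality if that end is positive, and $u_1(0)=0$ otherwise.

\medskip
Let $P=\{u_1>0,\ u_4>0\}$. It is a finite union of bounded open intervals. We call a time
\begin{itemize}
\item \emph{bad} if it lies in $P$ and $\min\{u_2,u_3\}<0$;
\item \emph{of Type I} if $u_1=0$ and $u_3<0<u_4$;
\item \emph{of Type II} if $u_4=0$ and $u_2<0<u_1$.
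\end{itemize}

\noindent\textbf{Step 2: every time $t$ of Type I or II is preceded by a bad time.}

\emph{Type I.} Let $r$ be the last zero of $u_3$ before $t$; it exists because $u_3(0)=0$. By (d), $u_4$ is non-increasing on $[r,t]$, and hence positive there. Then (c) gives $s(t)-s(r)\le u_3(t)<0$. Therefore
\[
u_1(r)=u_4(r)+\mu_2s(r)>u_4(t)+\mu_2s(t)=u_1(t)=0 ,
\]
and the times just after $r$ are bad.

\emph{Type II.} Let $r\ge0$ be the smallest number such that $u_2<0$ on $(r,t]$. By (a), $u_1$ is non-increasing on $[r,t]$, and hence positive there. So $r>0$ and $u_2(r)=0$.

We claim that $u_4\ge0$ on $[r,t]$. On a piece in $(r,t)$ with $u_4<0$, Step 1 gives $u_3\le0$. If $u_3<0$, then $u_4'\le0$ by (d). If $u_3\equiv0$, then $s'\ge0$ by (c), so $u_4'\le u_1'\le0$. Thus $u_4$ could not return from a negative value to $u_4(t)=0$, which proves the claim.

Just after $r$ we have $u_2'<0$. So $s'>0$ by (b), and $u_4'<u_1'\le0$. Being non-negative and strictly decreasing, $u_4$ is positive just after $r$. These times are bad.

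\medskip
\noindent\textbf{Step 3: there are no bad times, and hence no times of Type I or II.} On $P$, conditions (b) and (c) read
\begin{equation}\label{eq:onP}
u_2'\ge-\kappa s',\qquad u_3'\ge s' .
\end{equation}
We show that $V=u_2^-+\kappa u_3^-$ is non-increasing on each component of $P$. Its jumps are downward, because $\kappa$ is non-increasing. On a piece where $V>0$ there are three cases.
\begin{itemize}
\item If $u_2<0$ and $u_3<0$, then $V'=-u_2'-\kappa u_3'\le0$ by \eqref{eq:onP}.
\item If $u_2<0\le u_3$, then $s'\le0$. This follows from \eqref{eq:onP} when $u_3\equiv0$, and from (a) and (d) when $u_3>0$. So $V'=-u_2'\le\kappa s'\le0$.
\item If $u_3<0\le u_2$, then $s'\ge0$. This follows from \eqref{eq:onP} when $u_2\equiv0$, and from (a) and (d) when $u_2>0$. So $V'=-\kappa u_3'\le-\kappa s'\le0$.
\end{itemize}

Suppose that bad times exist, and let $(a,b)$ be the first component of $P$ that contains one. Then $V(a+)>0$, so $u_2(a)<0$ or $u_3(a)<0$. At least one of $u_1,u_4$ vanishes at $a$. If $u_1(a)=0$, then $u_1'>0$ just after $a$, and condition (a) gives $u_2(a)\ge0$. Likewise, $u_4(a)=0$ implies $u_3(a)\ge0$ by (d). So exactly one of the two vanishes, and the time $a$ is of Type I or II. Step 2 gives a bad time before $a$, a contradiction.

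\medskip
\noindent\textbf{Step 4: wherever $u_1u_4>0$, we have $u_2=u_3=0$ and $s'=0$.} By symmetry it suffices to consider a component $(a,b)$ of $P$. By Step 3, $u_2,u_3\ge0$ there. The function $E=u_2/\kappa+u_3$ has only upward jumps, and $E'\ge0$ by \eqref{eq:onP}. If $E$ is positive anywhere in $(a,b)$, it is positive on the last piece of $(a,b)$. On that piece one of the following holds.
\begin{itemize}
\item $u_2>0$ and $u_3>0$. Then $u_1',u_4'\ge0$ by (a) and (d).
\item $u_2>0$ and $u_3\equiv0$. Then $s'\le0$ by \eqref{eq:onP}, so $u_4'\ge u_1'\ge0$.
\item $u_2\equiv0$ and $u_3>0$. Then $s'\ge0$ by \eqref{eq:onP}, so $u_1'\ge u_4'\ge0$.
\end{itemize}
In each case neither $u_1$ nor $u_4$ can vanish at $b$, which is a contradiction. So $u_2=u_3=0$ on $(a,b)$, and \eqref{eq:onP} gives $s'=0$.

\medskip
\noindent\textbf{Step 5: $s\equiv0$.} Otherwise let $(a,b)$ be the last piece on which $s\ne0$. It is bounded, and $s(b)=0$. Replacing $u$ by $-u$ if necessary, we have $s>0$ and $s'<0$ on it. By Step 4, $u_1u_4\le0$, so $u_1\ge0\ge u_4$ on the piece. Since $s(b)=0$, it follows that $u_1(b)=u_4(b)=0$.

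If $u_1>0$ on the piece, then $u_1'<0$, so $u_2\le0$ by (a). Condition (b) gives $u_2'>0$, and hence $u_2<0$. If $u_4<0$ on the piece, then $u_4'>0$, so $u_3\ge0$ by (d). Condition (c) gives $u_3'<0$, and hence $u_3>0$.

At least one of these two alternatives holds, because $s>0$. If both hold, Step 1 is contradicted. If only the first holds, the times of the piece are of Type II. If only the second holds, they are of Type I for $-u$. Both are excluded by Step 3.

So $s\equiv0$, that is, $u_1=u_4$. Step 4 now gives $u_2=u_3=0$ wherever $u_1\ne0$. \qed

\section{Proof of the Lemma in Section~\ref{sec:hub}}\label{app:C}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hub}}]
For a continuous non-decreasing function, it suffices to check a Lipschitz bound between points of its support.

\textbf{Route $(0)$ and the idle class.} Here $X_i=F_i$, and $S\ge g_i$ with equality on the support. For $t<t'$ in the support,
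\[
X_i(t')-X_i(t)\le\mu_0\big(S(t')-S(t)\big)=\mu_0\gamma_i(t'-t).
\]
The claims follow, since the set $\{S<g_i\}$ is empty.

\textbf{Route $(q_i,0)$.} The proof of Lemma~\ref{lem:rates}(1) uses nothing about the downstream queue except its continuous map $S$. Apply it to queue $q_i$, with $\cA=\emptyset$ and $\cC=\{i\}$. Then $Y=X_i$ and $D=(g_i-S)/\gamma_i$, and \eqref{eq:Y} gives the stated rates. Also $e(\theta)=\min\{\theta,(S(\theta)-c_i)/\gamma_i\}$. This function determines $\tau_{q_i}$ and maps $dX_i$ to $dF_i$.

\textbf{Route $(0,q_i)$.} Here $X_i=F_i$. Write $q=q_i$. Since $F_i$ is constant on the level sets of $S$, we have $A_q\circ S=F_i$, and so
\begin{equation}\label{eq:fol}
\mu_q\tau^{(i)}=F_i+U_q\circ S .
\end{equation}
The last term is locally constant where $\tau^{(i)}>S$, and $F_i$ is locally constant where $\tau^{(i)}>g_i$.

We claim that $\tau^{(i)}=\max\{S,g_i\}$. The difference $\tau^{(i)}-\max\{S,g_i\}$ is continuous and non-negative, and it vanishes for very negative $t$. On any interval where it is positive, $\tau^{(i)}$ is constant by \eqref{eq:fol}, so the difference is non-increasing. Hence it vanishes identically.

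Where $S<g_i$, \eqref{eq:fol} now gives $F_i'=\mu_q\gamma_i$. Where $S>g_i$, we have $F_i'=0$. For $t<t'$ in the support, \eqref{eq:fol} gives $F_i(t')-F_i(t)\le\mu_q\gamma_i(t'-t)$. Finally, $\tau_q\circ S=\max\{S,g_i\}$ determines $\tau_q$ on $[0,\infty)$, and $\tau_q=0$ before time zero.
\end{proof}

\section{Proofs for Section~\ref{sec:three}}\label{app:D}

\subsection{Verification of the candidates}

Throughout, $z\in[0,2]$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:down}}]
\textbf{Queue 2.} The five lines in \eqref{eq:t2} attain the maximum in the order listed, with breakpoints
\[
z-6160\ <\ z\ <\ k_2=400-4z\ <\ T_2=1000 .
\]
Moreover $\theta_1<k_2<\theta_2<T_2<\theta_3$. Classes 1 and 2 enter queue 2 at rate $1$ on $[z,\theta_2]$.

Let class 4 arrive at rate $5/8$ on $[z-6160,z]$; its mass is $3850$. Let class 5 arrive at rate $1/4$ on $[k_2,\theta_2]$ and at rate $5/4$ on $[\theta_2,T_2]$. Its mass is
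\[
\tfrac14(480+5z)+\tfrac54(120-z)=270 .
\]
The total input rate is $5\tau_2'$ before $T_2$ and zero afterwards. By Q1, the map of queue 2 is \eqref{eq:t2}.

\textbf{Queue 3.} Classes 1 and 2 therefore reach queue 3 at rate $5$ on $[770,850-z]$ and at rate $4$ on $[850-z,970+z/4]$. Class 3 reaches it at rate $1$ on $[\theta_2,\theta_3]$. The five lines in \eqref{eq:t3} attain the maximum in the order listed, with breakpoints
\[
770-188400\ <\ 770\ <\ k_3=830+\tfrac{108}{55}z\ <\ T_3=960-\tfrac2{55}z .
\]
Moreover
\[
k_3<\tau_2(\theta_1)=840<\tau_2(k_2)=850-z<\theta_2<T_3<\tau_2(\theta_2)=970+\tfrac z4 .
\]

Let class 6 arrive at rate $3/10$ on $[770-188400,770]$; its mass is $56520$. Let class 7 arrive at rates $1$, $2$ and $1$ on $[k_3,850-z]$, $[850-z,\theta_2]$ and $[\theta_2,T_3]$, respectively. Its mass is
\[
\big(20-z-\tfrac{108}{55}z\big)+2(30+2z)+\big(80-z-\tfrac2{55}z\big)=160 .
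\]
The total input rate is $60\tau_3'$ before $T_3$, and at most $5<60$ afterwards. By Q1, the map of queue 3 is \eqref{eq:t3}.

Both maps are convex. Each of the classes $4,\dots,7$ arrives only on the interval where the slope of its map equals its preference, which is where its cost is minimal.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:up}}]
Define $e=p_i$ on $[\theta_{i-1},\theta_i]$ for $i=1,2,3$, and $e(\theta)=\theta$ on the rest of $[0,\infty)$. By \eqref{eq:match} and the hypothesis on $w$, the function $e$ is continuous and strictly increasing. We show that
\begin{equation}\label{eq:env}
e(\theta)=\min\{\theta,\ p_1(\theta),\ p_2(\theta),\ p_3(\theta)\}\qquad\text{for all }\theta\ge0 .
\end{equation}

\textbf{Comparing $p_1$ and $p_2$.} We have $p_1-p_2=53(S-S(\theta_1))$. So $p_1\le p_2$ before $\theta_1$, and $p_1\ge p_2$ after it.

\textbf{Comparing $p_2$ and $p_3$.} Let
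\[
\Delta(\theta)=p_2(\theta)-p_3(\theta)=2\big(S(\theta)-S(\theta_2)\big)+\tfrac65\big(\tau_3(\theta_2)-\tau_3(\theta)\big).
\]
Put $\theta^*=\tau_2^{-1}(T_3)=840-\frac8{55}z$, so that $k_2<k_3<\theta^*<\theta_2$. On $[0,\theta^*]$ we have $S\le T_3\le960$ and $\tau_3\ge\tau_3(0)>938$. Also $S(\theta_2)\ge970$ and $\tau_3(\theta_2)<953$. Hence $\Delta<-20+18<0$ on $[0,\theta^*]$.

The slope of $\Delta$ is $0.38$ on $[\theta^*,T_3]$, is $-0.7$ on $[T_3,T_2]$, and is $0.8$ after $T_2$. We have $\Delta(\theta_2)=0$ and
\[
\Delta(T_2)=0.38\,(T_3-\theta_2)-0.7\,(T_2-T_3)>0.38\cdot77-0.7\cdot41>0 .
\]
So $p_2\le p_3$ on $[0,\theta_2]$, and $p_2\ge p_3$ afterwards. The smallest of the three functions is therefore $p_1$ on $[0,\theta_1]$, $p_2$ on $[\theta_1,\theta_2]$, and $p_3$ on $[\theta_2,\infty)$.

\textbf{Comparing with $\theta$.} The maps $\tau_2,\tau_3$ are convex and non-decreasing, so each $p_i$ is convex. To get $e(\theta)\le\theta$ on $[\theta_0,\theta_3]$, it suffices to check the four points $\theta_i$. This follows from
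\[
e(\theta_0)=\theta_0-w(z)\le\theta_0,\qquad e(\theta_1)-e(\theta_0)\le330<350,\qquad e(\theta_2)-e(\theta_1)<46<530
\]
and $e(\theta_3)=\theta_3$. After $\theta_3$, the slope of $p_3$ is $6/5$, so $p_3(\theta)\ge\theta$. If $z>0$, then $p_1(\theta_0)=\theta_0$. The right derivative of $p_1$ at $\theta_0$ is $55/60<1$, so convexity gives $p_1(\theta)\ge\theta$ on $[0,\theta_0]$. This proves \eqref{eq:env}.

\textbf{Conclusion.} Put $\tau_1(t)=\min\{\theta\ge0:e(\theta)\ge t\}$. This function is continuous, and $\tau_1(t)\ge t$ by \eqref{eq:env}. Let $A_1$ be the input of the candidate to queue 1. Then $\tau_1-A_1$ equals $\min\{t^+,z\}+(t-\theta_3)^+$, which grows only where $\tau_1(t)=t$. By Q1, $\tau_1$ is the map of queue 1. So its output is the one assumed in Lemma~\ref{lem:down}.

For $i\in\{1,2,3\}$ and every real $t$, \eqref{eq:env} gives $t\le e(\tau_1(t))\le p_i(\tau_1(t))$. Equality holds on $[e(\theta_{i-1}),e(\theta_i)]=\supp F_i$. This is \eqref{eq:eap} for these three classes.
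\end{proof}

\subsection{Nearby parameters}\label{app:robust}

For general parameters and $z\in[0,2]$, put $\theta_i=z+(\Lambda_1+\dots+\Lambda_i)/\mu_1$ and
\[
t_0=\Lambda_4/\mu_2,\qquad s_0=\Lambda_6/\mu_3,\qquad T_2=(\Lambda_1+\Lambda_2+\Lambda_4+\Lambda_5)/\mu_2 .
\]
Let $T_3$ and $\theta^*$ solve the linear system
\[
\mu_3T_3=\Lambda_6+\Lambda_7+\mu_1(\theta^*-z)+\mu_1(T_3-\theta_2),\qquad T_3=T_2+\gamma_5(\theta^*-T_2).
\]
It is non-singular near the given parameters, where $\mu_3-\mu_1-\mu_1/\gamma_5=55$. Define
\begin{align*}
\tau_2(t)&=\max\{0,\ t_0+\gamma_4(t-z),\ t_0+\tfrac{\mu_1}{\mu_2}(t-z),\ T_2+\gamma_5(t-T_2),\ t\},\\
\tau_3(t)&=\max\{0,\ s_0+\gamma_6(t-t_0),\ s_0+\tfrac{\mu_2}{\mu_3}(t-t_0),\ T_3+\gamma_7(t-T_3),\ t\}.
\end{align*}
At the given parameters these are \eqref{eq:t2} and \eqref{eq:t3}.

Classes $1,2,3$ leave queue 1 at rate $\mu_1$. A class $j\ge4$ with route $(v)$ arrives where $\tau_v'=\gamma_j$, at rate $\mu_v\gamma_j$ minus the rate at which classes $1,2,3$ reach queue $v$. The definitions of $t_0$, $s_0$, $T_2$ and $T_3$ say exactly that classes $4$, $6$, $5$ and $7$ then have their prescribed masses. Put $p_i=(S-c_i)/\gamma_i$ for $i=1,2$ and $p_3=(\tau_3-c_3)/\gamma_3$, with the costs fixed by \eqref{eq:match}.

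Apart from these defining identities and the hypothesis on $w$, the proofs of Lemmas~\ref{lem:down} and \ref{lem:up} use only the following:
\begin{itemize}
\item the stated orderings of the breakpoints, and the increasing order of the slopes in $\tau_2$ and $\tau_3$;
\item the positivity of the arrival rates of classes 5 and 7, and that the input rate of queue 3 after $T_3$ is below $\mu_3$;
\item $\gamma_1<\gamma_2$, $\gamma_3<1$ and $p_1'(\theta_0+)<1$;
\item $\max_{[0,\theta^*]}\Delta<0<\Delta(T_2)$, and the positivity of $\Delta'$ on $(\theta^*,T_3)$ and after $T_2$;
\item $p_i(\theta_i)-p_i(\theta_{i-1})<\theta_i-\theta_{i-1}$ for $i=1,2$.
\end{itemize}
These are finitely many strict inequalities between continuous functions of $z$ and the parameters. At the given parameters they hold for all $z$ in the compact interval $[0,2]$. So they hold for all such $z$ throughout a neighbourhood of the given parameters. In that neighbourhood both lemmas remain valid, and $w=\theta_0-p_1(\theta_0)$ is jointly continuous, as used in the proof of Theorem~\ref{thm:three}. \qed

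\end{document}
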